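# Local limits of guarded momentum in transformed Schatten-1 regularization for low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

Low-rank matrix recovery with the transformed Schatten-1 (TS1) penalty is usually carried out by iterative singular value thresholding. The ATS1PGA algorithm of Wang et al. adds momentum with a guard: an extrapolated point is kept only if it lowers the objective. We study how much such momentum can gain near a nondegenerate minimizer, for fixed penalty parameters and exact proximal steps. The answer involves the local condition number $\kappa$ and a number $\chi$ that compares the slope of the penalty at zero with a spectral gap. For all $\kappa\ge4$ and $\chi\ge2/\kappa$, we construct a $2\times2$ problem on which every guarded rule with momentum in $[0,1]$, started at zero, asymptotically needs at least $\min\{1,\chi\}\kappa/3$ iterations to divide the error by $e$. Conversely, whenever ATS1PGA converges to a nondegenerate minimizer, it needs $O(\sqrt\kappa+\min\{1,\chi\}\kappa)$ such iterations. The bounds match up to absolute constants when $\chi\ge\kappa^{-1/2}$. Finally, truncating the rank of the extrapolated point reduces the upper bound to $O(\sqrt\kappa)$ for every $\chi$.

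**Keywords** Low-rank matrix recovery · Transformed Schatten-1 penalty function · Adaptive momentum · Lower bound · Maratos effect

## 1 Introduction

Recovering a low-rank matrix from linear measurements $b$ is a basic task in recommender systems and imaging. Since rank minimization is intractable, the rank is replaced by the nuclear norm [1] or by a nonconvex penalty that shrinks large singular values less. The TS1 penalty [2] leads to the problem

$$\min_{X\in\mathbb R^{m\times n}}F(X)=f(X)+\lambda T(X),\qquad f(X)=\tfrac12\|\mathcal A(X)-b\|_2^2, \tag{1}$$

where $\lambda>0$, $T(X)=\sum_i\rho(\sigma_i(X))$ and $\rho(s)=(a+1)s/(a+s)$ with $a>0$.

Wang et al. [4] proposed to solve (1) by ATS1PGA, which combines TS1 thresholding with the adaptive momentum rule APGnc⁺ of Li et al. [5]. Let $Y_k$ be the point from which the $k$th proximal step is taken, and let $1/\tau$ be the step size. For exact steps and $\tau>\|\mathcal A\|_2^2$, their analysis gives

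$$\min_{k\le N}\|X_{k+1}-Y_k\|_F^2\le\frac{2\,(F(X_1)-\lim_kF(X_k))}{(\tau-\|\mathcal A\|_2^2)\,N}. \tag{2}$$

This bound also holds without momentum, as do the Kurdyka–Łojasiewicz rates in [5]. These results therefore leave open whether the method reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, as Nesterov's method [6] does for smooth convex problems.

Several related questions have been studied. Resetting the momentum is a well-known heuristic [7], and restart schemes that estimate the growth constant attain accelerated rates for convex objectives [8]. Scagliotti and Colli Franzone [9] analyze restarted frictionless dynamics, which resemble APGnc⁺, but their bounds are not of order $\sqrt\kappa$. Liang et al. [10] obtain local rates for prescribed momentum by linearizing on the active manifold. Bareilles and Iutzeler [11] observe that momentum can push iterates off a curved manifold and delay its identification. To our knowledge, neither a lower bound nor an accelerated rate has been published for guarded momentum with a low-rank penalty.

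We show that curvature limits the speed even after the rank has been identified. Extrapolating two nearby matrices of rank $r$ generally creates additional singular values of second order. The penalty charges for them at its largest slope $\rho'(0)$, and the guard may then reject a useful step. This is an analogue of the Maratos effect in constrained optimization [12].

For a sequence $X_k\to X^*$, define $K\in[0,\infty]$ by

$$\limsup_{k\to\infty}\|X_k-X^*\|_F^{1/k}=e^{-1/K}.$$

Thus $K$ is the asymptotic number of iterations needed to divide the error by $e$. Throughout, $\lambda$ and $a$ are fixed and the proximal steps are exact, which is the error-free case of [4, Theorem 5]. The limit $X^*$ is a regular minimizer in the sense of Definition 2, with parameters $\kappa$ and $\chi$ given by (5). Our contributions are as follows.

1. For all $a>0$, $\kappa\ge2$ and $\chi\ge2/\kappa$, there is a $2\times2$ problem on which every guarded sequence started at zero has $K\ge\min\{1,\chi\}\kappa/3$. If $\chi\ge2$, no momentum is admissible from the third iterate on (Theorem 2). A variant with a nonzero starting point shows that the order $1/N$ in (2) is optimal.
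2. Whenever ATS1PGA converges to a regular minimizer, $K=O(\sqrt\kappa+\min\{1,\chi\}\kappa)$ (Theorem 3). For $\kappa\ge4$ and $\chi\ge\kappa^{-1/2}$, no guarded rule can therefore improve its worst case by more than an absolute factor.
3. Truncating the extrapolated point before the test gives $K=O(\sqrt\kappa)$ under the same assumption, with no knowledge of $\kappa$ (Theorem 3).
4. Permanent rejection of momentum also occurs in matrix completion. For suitable data and starting points, it occurs on every connected, regular, incomplete sampling pattern (Theorem 4).

Section 2 recalls the algorithms. Section 3 proves the lower bounds, and Section 4 the upper bounds. Section 5 treats matrix completion, and Section 6 concludes.

## 2 Background

### 2.1 TS1 thresholding

Fix $\tau\ge\|\mathcal A\|_2^2$. Put $\eta=\lambda/\tau$, $B(Y)=Y-\nabla f(Y)/\tau$ and $D=\tau I-\mathcal A^*\mathcal A\succeq0$. The proximal gradient step $G(Y)$ minimizes

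$$\lambda T(X)+\tfrac\tau2\|X-B(Y)\|_F^2=F(X)+\tfrac12\langle X-Y,D(X-Y)\rangle+\text{const} \tag{3}$$

over $X$.

**Lemma 1** (see [2, 3]) *Let $t=\eta\rho'(0)$ if $\eta\le a^2/(2(a+1))$, and $t=\sqrt{2\eta(a+1)}-a/2$ otherwise. Then $t\le\eta\rho'(0)$. The minimizer of $\frac12(h-s)^2+\eta\rho(|h|)$ is $0$ for $0\le s<t$. For $s>t$ it is positive, and it is the largest root of $h+\eta\rho'(h)=s$. The matrix $G(Y)$ is obtained by applying this map to the singular values of $B(Y)$.*

At a positive minimizer we have $1+\eta\rho''(h)>0$, because $\rho'''$ never vanishes. Hence the scalar map is analytic away from $t$, and $G$ is smooth wherever $t$ is not a singular value of $B(Y)$.

### 2.2 Guarded momentum

**Definition 1** A sequence with $X_0=X_1$ is *guarded* if, for some $\gamma_k\in[0,1]$,

$$Y_k=X_k+\gamma_k(X_k-X_{k-1}),\qquad F(Y_k)\le F(X_k),\qquad X_{k+1}=G(Y_k)\quad(k\ge1).$$

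The coefficients may depend on the problem in any way. The definition covers the plain iteration, APGnc and APGnc⁺ [5], and exact line search for $\gamma_k\in[0,1]$. It also covers ATS1PGA, which is Algorithm 1 without Step 2.

> **Algorithm 1** ATS1PGA and its truncated version
>
> Choose $\alpha,\beta_2\in(0,1)$ and $X_1$ (in [4], $X_1=0$). Set $X_2=G(X_1)$. For $k=2,3,\dots$:
>
> 1. Set $V_k=X_k+\beta_k(X_k-X_{k-1})$.
> 2. (*Truncated version only.*) Replace $V_k$ by a best Frobenius approximation of rank at most $\operatorname{rank}X_k$.
> 3. If $F(V_k)<F(X_k)$, *accept*: set $Y_k=V_k$ and $\beta_{k+1}=\min\{\beta_k/\alpha,1\}$. Otherwise *reject*: set $Y_k=X_k$ and $\beta_{k+1}=\alpha\beta_k$.
> 4. Set $X_{k+1}=G(Y_k)$.

## 3 The cost of extrapolation and the lower bounds

**Definition 2** A matrix $X^*$ of rank $r$, $1\le r<\min\{m,n\}$, is a *regular minimizer* if:

- $G(X^*)=X^*$;
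- $t$ is not a singular value of $B^*=B(X^*)$;
- the restriction of $F$ to the manifold $\mathcal M$ of rank-$r$ matrices has positive definite Hessian at $X^*$.

Write $\sigma_i=\sigma_i(X^*)$ and $s_i=\sigma_i(B^*)$, so that $s_r>t>s_{r+1}$. In suitable singular bases,

$$X^*=\operatorname{diag}(\Sigma,0),\qquad B^*=\operatorname{diag}(\Sigma+\eta\rho'(\Sigma),B_\perp),\qquad\|B_\perp\|_2=s_{r+1}.$$

The tangent space $\mathcal T$ consists of the block matrices $x$ with $x_{22}=0$. We parametrize $\mathcal M$ near $X^*$ by

$$\Phi(x)=X^*+x+\operatorname{diag}(0,Z(x)),\qquad Z(x)=x_{21}(\Sigma+x_{11})^{-1}x_{12}.$$

The quadratic part of $Z$ is $Q(x)=x_{21}\Sigma^{-1}x_{12}$.

Let $H_0$ be the Hessian of $F\circ\Phi$ at $0$. Define an inner product on $\mathcal T$, with norm $|\cdot|$, and a self-adjoint operator $H$ by

$$(x,y)=H_0(x,y)+\langle x,Dy\rangle,\qquad(Hx,y)=H_0(x,y). \tag{4}$$

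The eigenvalues $\mu_1\le\mu_2\le\cdots$ of $H$ lie in $(0,1]$. Our two parameters are

$$\kappa=\frac1{\mu_1},\qquad\chi=\frac{\lambda\rho'(0)}{\tau(s_r-s_{r+1})}. \tag{5}$$

Finally, with $\|\cdot\|_*$ denoting the nuclear norm, put

$$q(\Delta)=\lambda\rho'(0)\|Q(\Delta)\|_*+\tau\langle B_\perp,Q(\Delta)\rangle,$$

$$\psi_\beta(x,\Delta)=-(Hx,\Delta)-\tfrac\beta2(H\Delta,\Delta)-(1+\beta)q(\Delta).$$

The next lemma shows that the plain iteration has linearization $I-H$, with spectral radius $1-1/\kappa$. It also shows that $q$ affects the guard but not the linearized step.

**Lemma 2** *Let $X^*$ be regular, $\beta\in[0,1]$, $\delta=|x|+|\Delta|$ and $V=\Phi(x)+\beta(\Phi(x)-\Phi(x-\Delta))$. As $\delta\to0$, uniformly in $\beta$,*

$$G(V)=\Phi\big((I-H)(x+\beta\Delta)+O(\delta^2)\big), \tag{6}$$

$$F(\Phi(x))-F(V)=\beta\big[\psi_\beta(x,\Delta)+O(\delta^3)\big]. \tag{7}$$

*If $V$ is replaced by its best rank-$r$ approximation, both formulas hold with $q$ replaced by $0$.*

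*Proof* Let $y=x+\beta\Delta$. Then $V=\Phi(y)+\operatorname{diag}(0,E)$, where

$$E=\beta[Z(x)-Z(x-\Delta)]+[Z(x)-Z(y)]=-\beta(1+\beta)Q(\Delta)+O(\beta\delta^3).$$

Here we used that the derivative of $Z-Q$ is $O(\delta^2)$.

By Lemma 1, $G(V)=\Phi(x^+)$ with $x^+=O(\delta)$. Since $V=X^*+y+O(\delta^2)$, stationarity of (3) along $\mathcal M$ gives

$$H_0(x^+,v)+\langle v,D(x^+-y)\rangle=O(\delta^2)|v|\qquad(v\in\mathcal T).$$

By (4), this is (6).

Block elimination turns $V$ into $\operatorname{diag}(\Sigma+y_{11},E)$ through multiplication on both sides by matrices $I+O(\delta)$. Therefore

$$\sum_{i>r}\rho(\sigma_i(V))=(\rho'(0)+O(\delta))\|E\|_*.$$

The remaining part $f+\lambda\sum_{i\le r}\rho(\sigma_i(\cdot))$ of $F$ is smooth near $X^*$, with gradient $-\operatorname{diag}(0,\tau B_\perp)$ at $X^*$. It follows that

$$F(V)=F(\Phi(y))+\beta(1+\beta)q(\Delta)+O(\beta\delta^3).$$

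Integrating the gradient of $F\circ\Phi$ from $x$ to $y$ now gives (7).

The best rank-$r$ approximation lies within $\|E\|_F$ of $V$, so it equals $\Phi(y+O(\beta\delta^2))$. Its objective value is $F(\Phi(y))+O(\beta\delta^3)$, and the proof of (6) is unchanged. □

**Lemma 3** *At a regular minimizer, $q\ge0$ and*

$$|q(x)-q(y)|\le\chi\,|x-y|\,|x+y|. \tag{8}$$

*Proof* Nonnegativity follows from $\tau s_{r+1}<\lambda\rho'(0)$.

By (3), the form $(\cdot,\cdot)$ is the Hessian at $0$ of $\lambda T(\Phi(x))+\frac\tau2\|\Phi(x)-B^*\|_F^2$. This function is unchanged when $x_{12}$ and $x_{21}$ both change sign. Hence the $x_{11}$ block is orthogonal to the off-diagonal blocks.

For $x_{11}=0$, the nonzero singular values of $\Phi(x)$ are those of

$$(I+\Sigma^{-1}x_{21}^Tx_{21}\Sigma^{-1})^{1/2}\,\Sigma\,(I+\Sigma^{-1}x_{12}x_{12}^T\Sigma^{-1})^{1/2}.$$

The gradient of $T$ at $\Sigma$ is $\rho'(\Sigma)$. Expanding to second order, we obtain

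$$|x|^2=\tau\sum_{i\le r}\frac{s_i}{\sigma_i}\big(\|x_{21}e_i\|_2^2+\|e_i^Tx_{12}\|_2^2\big)-2\tau\langle B_\perp,Q(x)\rangle\qquad(x_{11}=0). \tag{9}$$

Put $[x]^2=\|x_{21}\Sigma^{-1/2}\|_F^2+\|\Sigma^{-1/2}x_{12}\|_F^2$. Then $\|Q(x)\|_*\le[x]^2/2$, so $|x|^2\ge\tau(s_r-s_{r+1})[x]^2$ for all $x\in\mathcal T$. Moreover,

$$2(Q(x)-Q(y))=(x-y)_{21}\Sigma^{-1}(x+y)_{12}+(x+y)_{21}\Sigma^{-1}(x-y)_{12},$$

and the right side has nuclear norm at most $[x-y][x+y]$. Since $|q(x)-q(y)|\le2\lambda\rho'(0)\|Q(x)-Q(y)\|_*$, inequality (8) follows. □

The orthogonality and formula (9) do not use the definiteness of $H_0$, so we may use them to verify regularity in examples. For $r=1$, the $x_{11}$ block contributes $(\tau+\lambda\rho''(\sigma_1))x_{11}^2$ to $|x|^2$.

In an orthonormal eigenbasis of $H$, define

$$\mathcal E_i(x,\Delta)=x_i^2+\frac{1-\mu_i}{\mu_i}\Delta_i^2,\qquad\mathcal E=\sum_i\mathcal E_i.$$

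**Lemma 4** *Let $x^+=(I-H)(x+\gamma\Delta)$ and $\Delta^+=x^+-x$, with $\gamma\in[0,1]$. Then*

$$\mathcal E_i(x^+,\Delta^+)=(1-\mu_i)\,\mathcal E_i(x,\gamma\Delta). \tag{10}$$

*On an invariant subspace where $H\succeq\mu I$, for every $\vartheta>\sqrt{1-\mu}$ there is a norm on pairs in which all these maps have operator norm at most $\vartheta$.*

*Proof* In one coordinate, put $j=1-\mu_i$ and $y=x+\gamma\Delta$. After multiplication by $\mu_i$, both sides of (10) equal $j(jy^2-2jxy+x^2)$. Since $|\Delta^+|\le2\sqrt{\mathcal E(x,\Delta)}$, the norm $\sqrt{\mathcal E}+\frac12(\vartheta-\sqrt{1-\mu})|\Delta|$ has the stated property. □

Let $\mathcal S$ be the eigenspace of $\mu_1$, and put

$$q_1=\min\{q(v):v\in\mathcal S,\ |v|=1\}.$$

If $q_1>0$, then $\mathcal S\ne\mathcal T$, because $q$ vanishes on the $x_{11}$ block. In that case let $\mu'$ be the next distinct eigenvalue. We decompose tangent vectors as $x=u+w$, with $u\in\mathcal S$ and $w\perp\mathcal S$.

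**Theorem 1** *Let $X^*$ be regular, with $\kappa>1$ and $q_1>0$. In each case below there is $\varepsilon_0>0$ such that every guarded sequence starting in*

$$\{\Phi(u+w):0<|u|<\varepsilon_0,\ |w|<\varepsilon_0|u|\}$$

*converges to $X^*$ and has the stated property.*

1. *If $\sqrt{1-\mu'}<\varrho<(1-\frac1\kappa)(1-\frac1{2q_1\kappa})$, then $\liminf_k\|X_k-X^*\|_F^{1/k}\ge\varrho$.*
2. *If $q_1>1-1/\kappa$, then $\gamma_k=0$ for all $k\ge2$, and $\|X_k-X^*\|_F^{1/k}\to1-1/\kappa$.*

We first prove a version that tolerates small relative errors.

**Lemma 5** *Assume the hypotheses of one of the two cases, and let $\varepsilon$ be sufficiently small. Let $x_0=x_1\ne0$ with $|w_1|\le\varepsilon|u_1|$. Put $\Delta_k=x_k-x_{k-1}$ and $\delta_k=|x_k|+|\Delta_k|$. Suppose that $\gamma_k\in[0,1]$ and, for all $k\ge1$,*

$$|x_{k+1}-(I-H)(x_k+\gamma_k\Delta_k)|\le\varepsilon\delta_k,\qquad\gamma_k>0\ \Rightarrow\ \psi_{\gamma_k}(x_k,\Delta_k)\ge-\varepsilon\delta_k^2. \tag{11}$$

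*Then $\delta_k=O(|u_k|)$. In case 1, $|u_{k+1}|\ge\varrho|u_k|$ for all $k$. In case 2, $\gamma_k=0$ for all $k\ge2$.*

*Proof* Below, $C$ denotes constants independent of $k$ and $\varepsilon$.

*Case 1.* Apply Lemma 4 on $\mathcal S^\perp$ with some $\vartheta<\varrho$, and let $n_k$ be the resulting norm of $(w_k,w_k-w_{k-1})$. We show by induction that

$$n_k\le\sqrt\varepsilon\,|u_k|,\qquad|u_k|\ge\varrho|u_{k-1}|.$$

Both hold at $k=1$. If they hold at $k$, then $\delta_k\le C|u_k|$. Put $v=u_k-u_{k-1}$. When $\gamma_k>0$, (8) and (11) give

$$(1+\gamma_k)q_1|v|^2\le\mu_1|u_k||v|+C\sqrt\varepsilon\,|u_k|^2.$$

Since $\gamma_k/(1+\gamma_k)\le1/2$, we obtain

$$\gamma_k|v|\le\Big(\frac{\mu_1}{2q_1}+C\varepsilon^{1/4}\Big)|u_k|,$$

which also holds when $\gamma_k=0$. For small $\varepsilon$, the first inequality in (11) now gives $|u_{k+1}|\ge\varrho|u_k|$ and

$$n_{k+1}\le(\vartheta\sqrt\varepsilon+C\varepsilon)|u_k|\le\sqrt\varepsilon\,|u_{k+1}|.$$

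*Case 2.* We show by induction that

$$\gamma_k\Delta_k=0,\qquad|w_k|\le\sqrt\varepsilon\,|u_k|,\qquad\delta_k\le2|u_k|/(1-\mu_1).$$

These hold at $k=1$. If they hold at $k$, then

$$|u_{k+1}-(1-\mu_1)u_k|\le C\varepsilon|u_k|,\qquad|w_{k+1}|\le((1-\mu')\sqrt\varepsilon+C\varepsilon)|u_k|.$$

Thus the pair $(x_{k+1},\Delta_{k+1})$ is within $C\sqrt\varepsilon|u_k|$ of $((1-\mu_1)u_k,-\mu_1u_k)$. Since $\mu'>\mu_1$, both inequalities persist. For every $\beta\in[0,1]$,

$$\psi_\beta(x_{k+1},\Delta_{k+1})\le\big(\mu_1^2(1-\mu_1-q_1)+C\sqrt\varepsilon\big)|u_k|^2<-\varepsilon\delta_{k+1}^2.$$

Hence $\gamma_{k+1}=0$. □

*Proof of Theorem 1* Write $X_k=\Phi(x_k)$. By Lemma 2, (11) holds as long as $\delta_k$ is small. For small $\varepsilon$, Lemma 4 then shows that a norm of $(x_k,\Delta_k)$ decreases geometrically. So, for small $\varepsilon_0$, (11) holds for all $k$ and $X_k\to X^*$. Now apply Lemma 5. In case 2, (6) also gives $|u_{k+1}|/|u_k|\to1-\mu_1$. □

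We next construct problems on which the standard initialization leads into this slow region.

**Theorem 2** *Let $a>0$, $\kappa\ge2$, $\chi\ge2/\kappa$ and*

$$0<\varrho<\Big(1-\frac1\kappa\Big)\Big(1-\frac1{\chi\kappa}\Big).$$

*There is a problem (1) on $\mathbb R^{2\times2}$, with $\tau=1>\|\mathcal A\|_2^2$, whose unique global minimizer $X^*$ is regular with parameters $\kappa,\chi$, and for which the following holds. Every guarded sequence with $X_1=0$ converges to $X^*$ and satisfies*

$$\|X_k-X^*\|_F\ge\tfrac12\varrho^{k-2}\|X_2-X^*\|_F>0\qquad(k\ge2).$$

*If $\chi\ge2$, then also $\gamma_k=0$ for all $k\ge3$.*

*Proof* Let $P=e_1e_1^T$, and let $S=(e_1e_2^T+e_2e_1^T)/\sqrt2$ and $S'=(e_1e_2^T-e_2e_1^T)/\sqrt2$. For large $\sigma$, put

$$\lambda=\frac{\chi\sigma}{\rho'(0)-\chi\rho'(\sigma)},\qquad s_1=\sigma+\lambda\rho'(\sigma),\qquad d=\frac{s_1}\sigma\Big(1-\frac1\kappa\Big).$$

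Then $\lambda\rho'(0)=\chi s_1$. As $\sigma\to\infty$, we have $s_1/\sigma\to1$, $\lambda\rho''(\sigma)\to0$ and $t=O(\sqrt\sigma)$. Fix $\sigma$ so large that $d<1$, $s_1>t$ and $1+\lambda\rho''(\sigma)>0$. Since $h+\lambda\rho'(h)$ is convex, Lemma 1 shows that thresholding maps $B^*=s_1P$ to $X^*=\sigma P$.

Any operator $0\preceq D\prec I$ now defines a problem with this fixed point. Take $\mathcal A=(I-D)^{1/2}$, and choose $b$ so that $\nabla f(X^*)=X^*-B^*$. Then

$$B(Y)=B^*+D(Y-X^*).$$

The form $(\cdot,\cdot)$, the function $q$ and the parameter $\chi$ do not depend on $D$. By (9), the basis $P,S,S'$ of $\mathcal T$ is orthogonal, and $|S|^2=|S'|^2=s_1/\sigma$.

*A limiting problem.* Take $D_0=d\langle S,\cdot\rangle S$. Then $I-H$ has eigenvalue $1-1/\kappa$ on $S$ and vanishes on $P$ and $S'$. So $X^*$ is regular, $\mu'=1$, and

$$q_1=\frac{\lambda\rho'(0)}{2\sigma}\cdot\frac\sigma{s_1}=\frac\chi2.$$

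Case 1 of Lemma 5 applies, and so does case 2 if $\chi\ge2$. Up to an additive constant, (3) gives

$$F(X)\ge\lambda\rho(|X_{11}|)+\tfrac12(X_{11}-s_1)^2+\tfrac{1-d}2\|X-X_{11}P\|_F^2,$$

with equality at $X^*$. Hence $X^*$ is the unique global minimizer.

*The perturbed problem.* For small $\phi>0$, let $S_\phi=S\cos\phi-P\sin\phi$ and

$$D_\phi=c_\phi\big(d\langle S_\phi,\cdot\rangle S_\phi+\phi^2I\big).$$

Since $I-H$ is linear in $D$, we can choose $c_\phi\to1$ so that the condition number is exactly $\kappa$. We have $0\prec D_\phi\prec I$, and so $\|\mathcal A\|_2^2<1$.

The estimates of Lemma 2 are uniform as $\phi\to0$, because only the quadratic $f$ changes. Given $\varepsilon$, it follows that (11) holds *with the limiting operator $H$* in a fixed neighborhood of $X^*$, for all small $\phi$. By Lemma 4, guarded sequences with two consecutive iterates of rank one close enough to $X^*$ remain in that neighborhood and converge to $X^*$.

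The objectives are uniformly coercive and converge locally uniformly, so their global minimizers tend to $X^*$. By (3), these minimizers are fixed points of $G$. They therefore equal $X^*$ for small $\phi$.

*The first two steps.* We have $B(0)=B^*+d\sigma\phi S+o(\phi)$. Up to $o(\phi)$, this is the value of $B$ at $\Phi(\sigma\phi S)$ in the limiting problem. By (6), $X_2=\Phi(x_2)$ with

$$x_2=(1-1/\kappa)\sigma\phi S+o(\phi).$$

Next, $Y_2=(1+\gamma_2)X_2$. Since the limiting problem has a unique minimizer, the guard forces $\gamma_2\to0$ as $\phi\to0$, uniformly over admissible choices. As $D_\phi X_2=O(\phi)$, we get $B(Y_2)=B(X_2)+o(\phi)$, and hence

$$x_3=(I-H)x_2+o(|x_2|).$$

Thus, for small $\phi$, Lemma 5 applies to $x_2,x_3,\dots$ with the initial difference set to zero. Its conclusions prove the theorem, because $\|X_k-X^*\|_F\ge\|u_k\|_F$ and $\|u_2\|_F\ge\frac12\|X_2-X^*\|_F$. □

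**Remark 1** We have $-\ln(1-x)\le(2\ln2)x$ on $[0,\frac12]$, and $4\ln2<3$. So $\varrho$ can be chosen to give

$$K\ge\tfrac13\min\{1,\chi\}\kappa. \tag{12}$$

If $\chi\ge2$ and the initial coefficient $\beta_2$ is given, a small $\phi$ also forces a rejection at $k=2$. ATS1PGA then produces exactly the iterates of the plain method.

**Remark 2** In the same construction, take $\kappa=N\ge3$, $\chi=2$ and $D=\frac12I+(d-\frac12)\langle S,\cdot\rangle S$. Then $\tau=2\|\mathcal A\|_2^2$. For large $\sigma$, the other two eigenvalues of $H$ are close to $1/2$, so case 2 of Theorem 1 applies.

Starting at $X_1=\Phi(\phi S)$, we get $X_k-X^*=\phi(1-1/N)^{k-1}S+O(\phi^2)$ for $k\le N+1$. Also $F(X_1)-F(X^*)=\phi^2s_1/(2\sigma N)+O(\phi^3)$. Since $2e^{-2}>1/4$, for large $\sigma$ and small $\phi$ every guarded sequence satisfies

$$\min_{k\le N}\|X_{k+1}-Y_k\|_F^2\ge\frac{F(X_1)-F(X^*)}{4N}.$$

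This is within a factor of 16 of (2).

**Remark 3** Definition (5) can be rewritten as

$$\chi=\Big(1+\frac{\sigma_r}a\Big)^2\,\frac{s_r-\sigma_r}{s_r-s_{r+1}}.$$

For a given gap and a given shrinkage $s_r-\sigma_r$, the obstruction therefore grows as the penalty moves from the nuclear norm ($a\to\infty$) toward the rank ($a\to0$).

## 4 The truncated algorithm and the convergence analysis

We now show that the second-order charge $q$ is the only local obstacle to acceleration.

**Theorem 3** *There is an absolute constant $C$ with the following property. Suppose that Algorithm 1, with any $\alpha,\beta_2\in(0,1)$, converges to a regular minimizer. Then ATS1PGA satisfies*

$$K\le C\big(\sqrt\kappa+\min\{1,\chi\}\kappa\big),$$

*and the truncated version satisfies $K\le C\sqrt\kappa$.*

Truncation keeps the inequality $F(Y_k)\le F(X_k)$, and hence keeps (2). It uses the thin SVD of $V_k$, whose singular values are needed for the test in any case. At rank $r$, this costs $O((m+n)r^2)$ operations.

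To prove the theorem, we first analyze the linearized iteration between two rejections. Step 3 below is a discrete form of the second-derivative condition at a restart used in [9, Lemma 3.6]. Put

$$\Pi(x)=(Hx,x)\,|Hx|^2.$$

**Lemma 6** *There are absolute constants $c_0,c_1>0$ with the following property. Let $H$ have spectrum in $[1/\kappa,c_0]$, and let $q\ge0$ satisfy (8). Let*

$$x_{k+1}=(I-H)y_k,\qquad y_k=x_k+\gamma_k\Delta_k,\qquad\Delta_k=x_k-x_{k-1},$$

*where $\gamma_0=0$, $\gamma_1=\alpha\in(0,1)$ and $\gamma_k=1$ for $k\ge2$. Suppose that $L\ge3$, that $\psi_{\gamma_k}(x_k,\Delta_k)\ge0$ for $1\le k<L$, and that $\psi_1(x_L,\Delta_L)\le0$. Then*

$$\Pi(x_L)\le\exp\Big(-\frac{c_1L}{\sqrt\kappa+\chi\kappa}\Big)\Pi(x_0).$$

*Proof* We may assume $x_0\ne0$. Sums without an index run over the eigencoordinates. In one coordinate, let $\mu$ be the eigenvalue, $j=1-\mu$, and $\xi$ the coordinate of $x_0$. Solving the recurrence shows that the coordinate of $x_k$, for $k\ge1$, is $\xi p_k$, where

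$$p_k=\operatorname{Re}(g\zeta^k),\qquad\zeta=j+\mathrm i\sqrt{j\mu}=\sqrt j\,e^{\mathrm i\theta},\qquad g=\frac{j+\mathrm i\alpha\sqrt{j\mu}}\zeta.$$

Here $0<\theta<\pi/2$, $\sin\theta=\sqrt\mu$, $|g|\le1$ and $|g-1|\le\sqrt\mu$. The coordinate of $y_k$ is $\xi p_{k+1}/j$. Since $q\ge0$,

$$(Hx_{k+1},x_{k+1})\le(Hy_k,y_k)\le(Hx_k,x_k)\qquad(0\le k<L). \tag{13}$$

*Step 1: the cycle has length $O(\sqrt\kappa)$.* Put $z=\zeta^2=1+2\mathrm i\sqrt\mu+O(\mu)$. Then

$$2(p_k^2-p_{k+1}^2/j^2)=|g|^2j^k(1-1/j)+\operatorname{Re}\big(g^2(1-z/j^2)z^k\big). \tag{14}$$

The first term on the right is negative. Define

$$\Gamma=\frac{4\mu g^2(1-z/j^2)}{(z-1)^3}=1+O(\sqrt\mu),\qquad U(k)=\frac1{|x_0|^2}\sum\xi^2\operatorname{Re}(\Gamma z^k).$$

For small $c_0$, we have $|\Gamma|\le2$, $|U(k)|\le2$, $U(2)\ge1/2$ and $|1-z|\ge\sqrt\mu$.

By (13) and (14), the third forward differences of $U$ are nonnegative at $k=2,\dots,L-1$. Every third divided difference on integer nodes in $[2,L+2]$ is a nonnegative combination of these, and so is nonnegative.

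Let $M=\lfloor L/2\rfloor$. On the integers in $[2,2+M]$, it follows that $U$ dominates its quadratic interpolant at $2$, $2+M$ and $2+2M$. Newton's interpolation formula and $|U|\le2$ give

$$U(2+l)\ge\tfrac12-8l/M\qquad(0\le l\le M).$$

The sum of $U(2+l)$ over $0\le l\le M/32$ is therefore at least $M/128$. Summing the geometric series shows that it is at most $\max2|\Gamma|/|1-z|\le4\sqrt\kappa$. Hence

$$L\le1025\sqrt\kappa. \tag{15}$$

*Step 2: a long cycle reduces the objective.* Since $p_k^2\le\cos^2(k\theta+\arg g)$,

$$\frac1L\sum_{k=1}^Lp_k^2\le\frac12+\frac{|\sin L\theta|}{2L\sin\theta}\le1-c_2\min\{1,L^2\mu\}$$

for an absolute $c_2>0$. For $L\theta\ge\pi$, the last inequality follows from $L\sin\theta\ge2$. For $L\theta<\pi$, use

$$\frac{\sin L\theta}{\sin\theta}=\sum_{k=1}^L\cos((2k-L-1)\theta)$$

and $\cos s\le1-2s^2/\pi^2$ on $[-\pi,\pi]$. With (13) and (15), we obtain

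$$(Hx_L,x_L)\le e^{-c_3L^2/\kappa}(Hx_0,x_0) \tag{16}$$

for an absolute $c_3>0$.

*Step 3: a short cycle reduces the gradient.* Let $x$ and $\Delta$ denote the coordinates of $x_L$ and $\Delta_L$. Those of $x_{L-1}$ and $y_{L-1}$ are $x-\Delta$ and $x/j$. Subtracting the tests at $L$ and $L-1$ gives

$$0\ge\sum\mu\Big(\frac{j^{-2}-1}2x^2-\Delta^2\Big)-2\big(q(\Delta_L)-q(\Delta_{L-1})\big).$$

We have $j^{-2}-1\ge2\mu$, and (10) gives $\Delta^2\le\mu(\xi^2-x^2)$. So the sum is at least $2|Hx_L|^2-|Hx_0|^2$.

Each coordinate of $y_k$ has modulus at most $|\xi|$, and $\Delta_{k+1}=\gamma_k\Delta_k-Hy_k$. Therefore

$$|\Delta_k|\le k|Hx_0|,\qquad|\Delta_L-\Delta_{L-1}|\le|Hx_0|.$$

Applying (8), we get

$$2|Hx_L|^2\le(1+4\chi L)|Hx_0|^2. \tag{17}$$

Neither factor of $\Pi$ increases from $x_0$ to $x_L$, because $|p_L|\le1$. If $\chi L\le1/8$, then (17) gives $\Pi(x_L)\le\frac34\Pi(x_0)$, which suffices by (15). Otherwise (16) gives $\Pi(x_L)\le e^{-c_3L/(8\chi\kappa)}\Pi(x_0)$. □

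*Proof of Theorem 3* For the truncated version, replace $q$ and $\chi$ by zero throughout, as Lemma 2 permits. In both versions $Y_k\to X^*$, so $X_k=\Phi(x_k)$ for all large $k$. Put

$$A_k=\mathcal E(x_k,\Delta_k),\qquad\ell_k=\log_\alpha\beta_k\ge0,\qquad\omega=\frac c{\sqrt\kappa+\min\{1,\chi\}\kappa},$$

where $c>0$ is a small absolute constant. We claim that $A_ke^{\omega k+4\omega\ell_k}$ is bounded. Since $|x_k|^2\le A_k$, this gives $K\le2/\omega$.

*Step 1: a limiting trajectory.* Suppose the claim fails. Choose times $k_\nu\to\infty$ at which this quantity exceeds all its earlier values. Since $|\ell_{k+1}-\ell_k|\le1$, for each fixed $k\le0$ and large $\nu$,

$$\frac{A_{k_\nu+k}}{A_{k_\nu}}\le\exp\big(\omega|k|+4\omega(\ell_{k_\nu}-\ell_{k_\nu+k})\big)\le e^{5\omega|k|}. \tag{18}$$

Pass to a diagonal subsequence along which, for every $k\le0$,

$$x_{k_\nu+k}/\sqrt{A_{k_\nu}}\to\bar x_k,\qquad\beta_{k_\nu+k}\to\bar\beta_k\in[0,1],$$

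and the decision to accept or reject at time $k_\nu+k$ is eventually constant.

By (6), the limit follows the linear recurrence exactly, and $\bar\beta_k$ follows the update rule of Algorithm 1. We may divide (7) by $\beta>0$ before taking limits. Hence $\psi_{\bar\beta_k}(\bar x_k,\bar\Delta_k)$ is nonnegative at acceptances and nonpositive at rejections, even if $\bar\beta_k=0$. By (10) and (18), the limiting energies satisfy

$$1=\bar A_0\le\bar A_k\le e^{5\omega|k|}. \tag{19}$$

Iterating (10) from the distant past shows that every coordinate with $\mu_i>5\omega$ vanishes identically. So we may restrict $H$ to the subspace where its eigenvalues are at most $5\omega\le5c$. This subspace is nonzero, so $1/\kappa\le5\omega$. For $5c<1$, this forces $\chi\le5c$.

*Step 2: the form of the cycles.* Suppose there is a rejection at $k<0$. Then $\bar x_k\ne0$ by (19). For $l=1,2,3$ with $k+l\le0$, the recurrence gives

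$$H\bar x_{k+l}=H\bar x_k+O(c|H\bar x_k|),\qquad\bar\Delta_{k+l}=-h_lH\bar x_k+O(c|H\bar x_k|),$$

with scalars $1\le h_l\le3$ and absolute implied constants. Since $q(\Delta)\le5c|\Delta|^2$, the test value at $k+l$ is at least $(1-O(c))|H\bar x_k|^2>0$. Thus rejections are at least four steps apart.

Suppose that $\bar\beta_k<1$ for all sufficiently negative $k$. On any fixed window of such times and for large $\nu$, each acceptance lowers $\ell$ by one and each rejection raises it by one. Hence

$$\limsup_\nu(\ell_{k_\nu}-\ell_{k_\nu+k})\le-|k|/2+O(1).$$

Then (18) gives $\bar A_k=O(e^{-\omega|k|})$, contrary to (19). So $\bar\beta_k=1$ at arbitrarily early times. It follows that every rejection occurs with $\bar\beta=1$, and that the momenta used from one rejection to the next are $0,\alpha,1,1,\dots$

Rejections also occur at arbitrarily early times. Otherwise the momentum is $1$ throughout the distant past, and each coordinate there has the form $\operatorname{Re}(g\zeta^k)$ for some $g\in\mathbb C$. Let $\mu$ be the largest eigenvalue having a nonzero coefficient, and let $j=1-\mu$. By (14), the Cesàro means of

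$$j^{-k}\big[(H\bar x_k,\bar x_k)-(H\bar y_k,\bar y_k)\big]$$

have a negative limit as $k\to-\infty$. This is impossible, because acceptance makes every term nonnegative.

*Step 3: the contradiction.* Take $5c\le c_0$. Lemma 6 then applies between any two consecutive rejections. Fix a rejection time $k'<0$. For every earlier rejection time $k$, the bound $\Pi(x)\le|x|^4$ and (19) give

$$0<\Pi(\bar x_{k'})\le\exp\Big(\frac{-c_1(k'-k)+10c|k|}{\sqrt\kappa+\chi\kappa}\Big).$$

If $10c<c_1$, the right side tends to zero as $k\to-\infty$. This contradiction proves the claim. □

For $\kappa\ge4$ and $\chi\ge\kappa^{-1/2}$, Theorem 3 and (12) show that the worst-case value of $K$ for ATS1PGA is $\Theta(\min\{1,\chi\}\kappa)$. No guarded rule attains a smaller order.

## 5 Application to matrix completion

The obstruction does not require a specially designed measurement operator. Let $W$ be the $n\times n$ zero-one matrix of a sampling pattern $\Omega$, with $d<n$ ones in each row and column. Assume that its bipartite graph is connected. The second singular value $d_2$ of $W$ then satisfies $0<d_2<d$. Let $\mathcal A=\mathcal P_\Omega$ and $\mathbf e=(1,\dots,1)^T/\sqrt n$.

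**Theorem 4** *Fix such a pattern, $a>0$, $\tau\ge1$ and $\bar\chi\ge2$. For $\sigma>0$, set*

$$\lambda=\frac{\bar\chi\tau\sigma}{\rho'(0)},\qquad b=\Big(\sigma+\frac nd\lambda\rho'(\sigma)\Big)\mathcal P_\Omega(\mathbf e\mathbf e^T).$$

*For large $\sigma$, the matrix $X^*=\sigma\mathbf e\mathbf e^T$ is a regular minimizer, and $\kappa\to n\tau/(d-d_2)$ as $\sigma\to\infty$. There is a relatively open set of rank-one starting points, with $X^*$ in its closure, from which every guarded sequence coincides with the plain iteration and converges to $X^*$ at rate $1-1/\kappa$.*

*Proof* We have $B^*=X^*+\eta\rho'(\sigma)W/d$. Hence $s_1=\sigma+\eta\rho'(\sigma)$ and $s_2=O(1/\sigma)$, while $t$ has order $\sqrt\sigma$. As in Theorem 2, for large $\sigma$ the point $X^*$ is fixed by $G$ and $s_1>t>s_2$.

Write a tangent vector as $x=h\mathbf e\mathbf e^T+v\mathbf e^T+\mathbf ew^T$, with $v,w\perp\mathbf e$. As $\sigma\to\infty$, formula (9) and $\lambda\rho''(\sigma)\to0$ give

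$$|x|^2\to\tau\|x\|_F^2,\qquad q(x)\to\bar\chi\tau\|v\|_2\|w\|_2,$$

$$H_0(x,x)\to\|\mathcal P_\Omega x\|_F^2=\frac{d(h^2+\|v\|_2^2+\|w\|_2^2)+2v^TWw}n,$$

uniformly on bounded sets.

The smallest eigenvalue of the limiting operator $H$ is $(d-d_2)/(n\tau)\in(0,1)$. All its eigenvectors have $h=0$ and $\|v\|_2=\|w\|_2$. Unit eigenvectors for $\mu_1$ accumulate only in this eigenspace, so $q_1\to\bar\chi/2\ge1$. Thus $q_1>1-1/\kappa$ for large $\sigma$, and case 2 of Theorem 1 applies. □

Here $X^*$ differs from the sampled rank-one matrix by only $O(1/\sigma)$, so the loss of acceleration occurs at an accurate solution. By Lemmas 2 and 4, the truncated algorithm also converges from all such starting points close enough to $X^*$, and it has $K=O(\sqrt\kappa)$.

## 6 Conclusion and future work

Near a regular minimizer of the TS1 model, the worst-case gain from guarded momentum is of order $\max\{1,1/\chi\}$ when $\kappa\ge4$ and $\chi\ge\kappa^{-1/2}$. ATS1PGA already attains this order, so a better choice of its momentum coefficients cannot improve it. For smaller $\chi$, we proved the accelerated upper bound $K=O(\sqrt\kappa)$, without a matching lower bound. One rank truncation before the test gives this upper bound for every $\chi$.

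The upper bounds are asymptotic, and their constants have not been optimized. Our analysis does not cover the power-method approximation or the updates of $\lambda$ and $a$ in the implementation of [4]. Extending it to these features, and to nonmonotone acceptance tests, remains open.

## References

1. Recht B, Fazel M, Parrilo P (2010) Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. SIAM Rev 52(3):471–501
2. Zhang S, Yin P, Xin J (2017) Transformed Schatten-1 iterative thresholding algorithms for low rank matrix completion. Commun Math Sci 15(3):839–862
3. Zhang S, Xin J (2017) Minimization of transformed $L_1$ penalty: closed form representation and iterative thresholding algorithms. Commun Math Sci 15(2):511–537
4. Wang Z, Hu D, Luo X, Wang W, Wang J, Chen W (2021) Performance guarantees of transformed Schatten-1 regularization for exact low-rank matrix recovery. Int J Mach Learn Cybern 12:3379–3395
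5. Li Q, Zhou Y, Liang Y, Varshney P (2017) Convergence analysis of proximal gradient with momentum for nonconvex optimization. In: Proceedings of the 34th international conference on machine learning, pp 2111–2119
6. Nesterov Y (2004) Introductory lectures on convex optimization. Kluwer, Boston
7. O'Donoghue B, Candès E (2015) Adaptive restart for accelerated gradient schemes. Found Comput Math 15(3):715–732
8. Aujol J-F, Calatroni L, Dossal C, Labarrière H, Rondepierre A (2023) Parameter-free FISTA by adaptive restart and backtracking. arXiv:2307.14323
9. Scagliotti A, Colli Franzone P (2020) A piecewise conservative method for unconstrained convex optimization. arXiv:2009.11233
10. Liang J, Fadili J, Peyré G (2017) Activity identification and local linear convergence of forward–backward-type methods. SIAM J Optim 27(1):408–437
11. Bareilles G, Iutzeler F (2019) On the interplay between acceleration and identification for the proximal gradient algorithm. arXiv:1909.08944
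12. Maratos N (1978) Exact penalty function algorithms for finite dimensional and control optimization problems. Ph.D. thesis, University of London
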